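# A Short Proof of the Asymptotic Expansion for the Regularized CCE Estimator

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Discussion
2. Theoretical Results
3. Proofs

## 1. Discussion

### 1.1. The Model and the Estimator

We give a short proof of Theorem 1 of Juodis (2022), the large $N,T$ expansion of the regularized pooled Common Correlated Effects (rCCEP) estimator. Labels beginning with "S" refer to the Supplementary Appendix of that paper, henceforth the Appendix. For $i=1,\dots,N$ the DGP is

$$
\begin{aligned}
y_i&=X_i\beta_0+F\lambda_i+\varepsilon_i,\\
X_i&=F\Lambda_i+V_{i,+},\qquad V_{i,+}=F_\perp\Lambda_{i,\perp}+V_i,\\
Z_i&=FC_i+F_\perp C_{i,\perp}+U_i .
\end{aligned}\tag{1}
$$

Here $X_i$ is $[T\times K]$, $Z_i$ is $[T\times K_z]$, and the unobserved factors $F$ and $F_\perp$ are $[T\times R]$ and $[T\times R_\perp]$. Averaging over $i$, with $G=\overline C$ and $G_\perp=\overline{C}_\perp$, gives

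$$
\overline Z=FG+\overline U_e,\qquad \overline U_e=F_\perp G_\perp+\overline U. \tag{2}
$$

Let $\widehat\Sigma$ be a $[K_z\times K_z]$ positive definite normalization matrix. Let $P$ project on $R$ orthonormal eigenvectors of $\overline Z\widehat\Sigma^{-1}\overline Z'$ belonging to its $R$ largest eigenvalues, and put $M=I_T-P$. As in the Appendix, $R$ is given. The estimator is

$$
\widehat\beta_{rCCEP}=\widehat W^{-1}\frac1{NT}\sum_i X_i'My_i,\qquad \widehat W=\frac1{NT}\sum_iX_i'MX_i. \tag{3}
$$

### 1.2. The Proof Strategy: Intuition

Define

$$
S=-\widehat\Sigma^{-1}G'(G\widehat\Sigma^{-1}G')^{-1},\qquad D=\overline U_eS. \tag{4}
$$

Since $GS=-I_R$, Eq. (2) yields the exact identity

$$
MF=MD-M\overline ZS. \tag{5}
$$

Without regularization the last term is zero, and Eq. (5) is the usual starting point of CCE theory, see Pesaran (2006) and Westerlund and Urbain (2015). With regularization $M\overline Z$ is not small. However, the particular combination $M\overline ZS$ is $O_P(T^{-1})$. This follows in one line from the fact that $M$ commutes with $\overline Z\widehat\Sigma^{-1}\overline Z'$. As a result, the theorem is obtained by substituting $D$ for $MF$ in the numerator of the estimator. The estimated factors themselves never have to be expanded.

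### 1.3. Earlier Work

The only previous proof known to us is the one in Section S.5. Following Bai (2003), it expands the estimated factors around a data-dependent rotation of $F$. It takes nine lemmas, two of which contain sixteen separate rate bounds, and it draws further steps from Westerlund and Urbain (2015) and Juodis et al. (2021). The proof below takes three short lemmas. It has no rotation matrix, no limits of eigenvalues, and no imported panel data results.

Several ingredients are familiar. Bai and Ng (2020) shorten principal components proofs by working with matrix norms, while retaining rotation matrices. Our spectral norm bound in Lemma 1(ii) is of the type given in their Lemma 1. Working with projections and stacked error matrices follows Moon and Weidner (2015). Lemma 2 belongs to the perturbation theory of singular subspaces, see Wedin (1972) and Vu et al. (2021), but we prove it directly.

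## 2. Theoretical Results

### 2.1. Assumptions

Let $e_{i,t}=(\varepsilon_{i,t},v_{i,t}',u_{i,t}')'$. The vector $h_i$ collects the loadings of unit $i$ and any other unit-specific parameters. Let $\mathcal C$ be the sigma-field generated by all factors and all $h_i$, and write $\mathrm E_{\mathcal C}$ for the conditional expectation. Put $m_i=\Delta(1+\|h_i\|)$ for a constant $\Delta\ge1$, where $\|\cdot\|$ is the Frobenius norm. Finally, let $\widehat\Gamma(s)=T^{-1}\sum_{t=s+1}^Tf_tf_{t-s}'$ and $\widehat\Sigma_{F_\perp}=T^{-1}F_\perp'F_\perp$.

**Assumption 1 (Errors).** (a) Given $\mathcal C$, the sequences $\{e_{i,t}\}_t$ are independent over $i$, have mean zero, and are covariance stationary. Their autocovariances, written $\mathrm E_i[e_{i,t}e_{i,t-s}']$, are the same function of $h_i$ for all $i$. (b) $\sum_{s=-\infty}^\infty\|\mathrm E_i[e_{i,t}e_{i,t-s}']\|\le m_i^2$ and $\mathrm E_{\mathcal C}\|e_{i,t}\|^4\le m_i^4$. (c) $\mathrm E_i[\varepsilon_{i,t}v_{i,t-s}]=0$ for $s\ge0$. (d) $\mathrm E[v_{i,t}v_{i,t}']$ is non-singular.

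**Assumption 2 (Factors).** The factors are covariance stationary, with $\Gamma(s)=\mathrm E[f_tf_{t-s}']$ and $\Gamma_\perp=\mathrm E[f_{t,\perp}f_{t,\perp}']$. (a) $\widehat\Gamma(0)\to_p\Gamma(0)$, which is non-singular. (b) $T^{-1}F'F_\perp$ and $\widehat\Sigma_{F_\perp}-\Gamma_\perp$ are $O_P(T^{-1/2})$.

**Assumption 3 (Unit Heterogeneity).** The $h_i$ are iid with $\mathrm E\|h_i\|^4<\infty$, $\operatorname{rk}\mathrm E[C_i]=R$ and $\mathrm E[C_{i,\perp}]=0$.

**Assumption 4 (Asymptotics).** $N,T\to\infty$ with $N/T\to c\in(0,\infty)$. The matrix $\widehat\Sigma$ may depend on the data, and $\widehat\Sigma$ and $\widehat\Sigma^{-1}$ are $O_P(1)$.

**Assumption 5 (Joint Limit).** (a) $\widehat\Gamma(s)\to_p\Gamma(s)$ for each $s\geq 1$. (b) The variables $T^{-1}\|F'V_i\|\|F'\varepsilon_i\|$ are uniformly integrable over $i$ and $T$.

These conditions allow serial correlation, weakly exogenous regressors, arbitrarily correlated loadings, and $K_z>R$. Note 1 compares them with the original ones.

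### 2.2. Regularized Pooled CCE Estimator

**Theorem 1.** *Under Assumptions 1–5,*

$$
\sqrt{NT}(\widehat\beta_{rCCEP}-\beta_0)=\widehat W^{-1}\left(b_0+\sqrt{\frac NT}\,b_1+\sqrt{\frac TN}\,b_{2,r}+\sqrt T\,\xi_r\right)+o_P(1) \tag{6}
$$

*and $\widehat W=\Sigma_{X,r}+O_P(N^{-1/2})$, where*

$$
\begin{aligned}
\Sigma_{X,r}&=\mathrm E[v_{i,t}v_{i,t}']+\mathrm E[\Lambda_{i,\perp}'\Gamma_\perp\Lambda_{i,\perp}],\\
b_0&=\frac1{\sqrt{NT}}\sum_i\left(V_{i,+}'\varepsilon_i+\Lambda_{i,\perp}'F_\perp'\overline US\lambda_i\right),\\
b_1&=-\sum_{s=1}^\infty\mathrm E[v_{i,t}\varepsilon_{i,t-s}]\operatorname{tr}[\Gamma(s)\Gamma(0)^{-1}],\\
b_{2,r}&=\frac1N\sum_i\Lambda_i'S'\Big(NG_\perp'\widehat\Sigma_{F_\perp}G_\perp+\frac1N\sum_j\mathrm E_j[u_{j,t}u_{j,t}']\Big)S\lambda_i\\
&\quad+\frac1N\sum_i\Big(\Lambda_i'S'\,\mathrm E_i[u_{i,t}\varepsilon_{i,t}]+\mathrm E_i[v_{i,t}u_{i,t}']S\lambda_i\Big),\\
\xi_r&=\frac1N\sum_i\xi_{r,i},\qquad \xi_{r,i}=\Lambda_{i,\perp}'\widehat\Sigma_{F_\perp}(\sqrt NG_\perp)S\lambda_i .
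\end{aligned}
$$

*Under Assumptions 1–4 alone, the same holds with $b_1$ replaced by $\widehat b_1=-N^{-1}\sum_iV_i'P_F\varepsilon_i$, where $P_F=F(F'F)^{-1}F'$.*

Term by term, this is the result established in Eqs. (S.114), (S.122) and (S.129), with the normalization restored as in Eq. (S.18). We have only multiplied out the Kronecker products.

### 2.3. Unit-specific Estimator

The same argument gives Theorem S.1. Replace $\beta_0$ by $\beta_i$ in Eq. (1), and let $\widehat\beta_{rCCE,i}=(X_i'MX_i)^{-1}X_i'My_i$.

**Theorem 2.** *Let Assumptions 1–4 hold and fix $i$. Suppose that $T^{-1}V_i'V_i\to_p\mathrm E_i[v_{i,t}v_{i,t}']$ and that $\Sigma_{X,r,i}=\mathrm E_i[v_{i,t}v_{i,t}']+\Lambda_{i,\perp}'\Gamma_\perp\Lambda_{i,\perp}$ is almost surely non-singular. Then*

$$
\sqrt T(\widehat\beta_{rCCE,i}-\beta_i)=\Sigma_{X,r,i}^{-1}\left(\frac1{\sqrt T}V_{i,+}'\varepsilon_i+\sqrt{\frac TN}\,\xi_{r,i}\right)+o_P(1). \tag{7}
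$$

### 2.4. Technical Notes

These notes concern the statement of Theorem 1. The proofs do not use them.

**Note 1 (Assumptions).** We worked from the Appendix and did not have the wording of Assumptions 4.1–4.5 in the main article. Our conditions are therefore matched to what the Appendix states or uses.

- Assumptions 1 and 3 are large $T$ counterparts of Assumptions S.2.1 and S.2.3, with the exogeneity and summability used at Eq. (S.93). The bounds in $m_i$ cover the factorization $e_{i,t}=\Omega_i\widetilde e_{i,t}$, with $\Omega_i$ included in $h_i$.
- Assumption 2 is used at Eqs. (S.42), (S.90) and (S.118).
- Assumption 4 is used in Section S.5.1 and at Eq. (S.51).
- Assumption 5 is our explicit form of the appeal to sequential limits before Eq. (S.93). Uniform integrability is the standard condition for turning such limits into joint ones, see Phillips and Moon (1999).

We do not need distinct eigenvalues, a rank condition on $\mathrm E[u_{i,t}u_{i,t}']$, or moments above the fourth.

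**Note 2 (The Limit $b_1$).** Assumption 5(b) holds if $T^{-1/2}F'(\varepsilon_i,V_i)$ has bounded moments of some order above two. By the last sentence of Theorem 1, Eq. (6) holds if and only if $\widehat b_1\to_pb_1$. Any proof needs some condition for this limit, because it does not follow from the other assumptions.

To see this, take $N=T$, $K=R=K_z=1$, unit loadings, no $F_\perp$, and independent standard normal $u_{i,t}$. For $j\ge0$ let $\theta_{j,t}=t^2+\omega_jt+\phi_j$, with all $\omega_j,\phi_j$ independent and uniform modulo $2\pi$. Put

$$
f_t=\cos\theta_{0,t},\qquad v_{i,t}=\cos\theta_{i,t},\qquad\varepsilon_{i,t}=\sin\theta_{i,t}.
$$

These are bounded, mutually uncorrelated white noises. In $2f_tf_{t-s}=\cos(\theta_{0,t}-\theta_{0,t-s})+\cos(\theta_{0,t}+\theta_{0,t-s})$, the first term has bounded partial sums for $s\ge1$ and the second is white noise. Thus Assumptions 1–4 and 5(a) hold, and $b_1=0$.

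Call unit $i$ aligned if $|\omega_i-\omega_0|\le1/(10T)$ and $|\phi_i-\phi_0-\pi/4|\le1/10$ modulo $2\pi$. These events are independent, each with probability $1/(100\pi^2N)$. For an aligned unit, both $T^{-1}F'V_i$ and $T^{-1}F'\varepsilon_i$ are at least $\sqrt2/4-1/5-o_P(1)$, where the remainder depends only on $F$. Hence, with probability bounded away from zero, some $Q_i=T^{-1}(F'V_i)(F'\varepsilon_i)$ exceeds $N/100$.

Given $F$, the $Q_i$ are independent and symmetric (add $\pi/2$ to $\phi_i$). Flipping the sign of the largest one shows that $|\sum_iQ_i|>N/100$ has at least half that probability. So $\widehat b_1=-\widehat\Gamma(0)^{-1}N^{-1}\sum_iQ_i$ does not converge to $b_1$.

**Note 3 (The Hessian).** One may replace $\widehat W$ by $\Sigma_{X,r}$ in Eq. (6) whenever the bracket is $o_P(\sqrt N)$, for example if $b_0=O_P(1)$ and $\xi_r=o_P(1)$. If only $b_0=O_P(1)$, then

$$
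\sqrt N(\widehat\beta_{rCCEP}-\beta_0)=\Sigma_{X,r}^{-1}\xi_r+O_P(N^{-1/2}).
$$

At the $\sqrt{NT}$ scale, $\widehat W$ must in general be kept, as it is in Eq. (S.122). For example, let all dimensions be one, $C_i=1$, $\Lambda_i=0$, and let $\lambda_i=\Lambda_{i,\perp}$ be a random sign. Let the factors, errors and $C_{i,\perp}$ be independent standard normal. Then $\widehat W=1+\widehat\Sigma_{F_\perp}+O_P(N^{-1})$, so $\sqrt T(\widehat W^{-1}-\Sigma_{X,r}^{-1})\xi_r$ converges in distribution to a product of two independent non-degenerate normals.

## 3. Proofs

### 3.1. Notes

Stochastic orders of matrices refer to the Frobenius norm. We write $\|\cdot\|_{sp}$ for the spectral norm and $\langle A,B\rangle=\operatorname{tr}(A'B)$. By Assumption 4, $N$ and $T$ are interchangeable in rates. All inverses exist with probability approaching one, and Assumptions 2–4 give at once

$$
F,\ F_\perp,\ F'F_\perp=O_P(\sqrt T),\quad (F'F)^{-1}=O_P(T^{-1}),\quad G_\perp=O_P(N^{-1/2}),\quad S=O_P(1). \tag{8}
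$$

As the $m_i^4$ are iid and integrable, $\sum_im_i^4=O_P(N)$ and $\max_im_i^4=o_P(N)$.

Apart from textbook probability, we use only the theorem of Eckart and Young (1936): among orthogonal projections $\Pi$ of rank $R$, the norm $\|(I-\Pi)L\|$ is minimized by projecting on $R$ leading eigenvectors of $LL'$.

### 3.2. Auxiliary Lemmas

Fix two column positions of $(\varepsilon_i,V_i,U_i)$, possibly the same, and call these columns $p_i$ and $q_i$. Let $p=(p_1,\dots,p_N)$, a $[T\times N]$ matrix. By *error averages* we mean vectors

$$
\overline p=\frac1N\sum_ia_ip_i,\qquad\overline q=\frac1N\sum_ic_iq_i,
$$

with $\mathcal C$-measurable weights satisfying $|a_i|,|c_i|\le m_i$.

**Lemma 1.** *Under Assumptions 1–4:*

*(i) $\overline p$, $F'\overline p$ and $F_\perp'\overline p$ are $O_P(1)$;*

*(ii) $\|P_Fp\|=O_P(N^{1/2})$ and $\|p\|_{sp}=O_P(N^{3/4})$;*

*(iii) $(N/T)\,\overline p'\overline q=N^{-1}\sum_ia_ic_i\mathrm E_i[p_{i,t}q_{i,t}]+o_P(1)$.*

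**Proof of Lemma 1.** The conditional covariance matrix of $p_i$ has absolute row sums, and hence spectral norm, at most $m_i^2$. Thus, for $\mathcal C$-measurable $L$ and $i\ne j$,

$$
\mathrm E_{\mathcal C}\|L'p_i\|^2\le m_i^2\|L\|^2,\qquad
\mathrm E_{\mathcal C}(p_i'q_j)^2\le Tm_i^2m_j^2,\qquad
\mathrm E_{\mathcal C}(p_i'q_i)^2\le T^2m_i^4. \tag{9}
$$

The second bound follows from the first by also conditioning on $q_j$. The third is the Cauchy–Schwarz inequality.

*Part (i).* By independence, $\mathrm E_{\mathcal C}\|L'\overline p\|^2\le N^{-2}\|L\|^2\sum_im_i^4$. Take $L=I_T$, $F$ and $F_\perp$.

*Part (ii).* Taking $L=P_F$ gives $\mathrm E_{\mathcal C}\|P_Fp\|^2\le R\sum_im_i^2$. Moreover,

$$
\mathrm E_{\mathcal C}\|p\|_{sp}^4\le\mathrm E_{\mathcal C}\|p'p\|^2\le T^2\sum_im_i^4+T\Big(\sum_im_i^2\Big)^2=O_P(N^3).
$$

*Part (iii).* The left side equals $(NT)^{-1}\sum_{i,j}a_ic_jp_i'q_j$, and the average on the right is its conditional mean. Terms with different index sets $\{i,j\}$ are conditionally uncorrelated. By Eq. (9), the conditional variance is at most

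$$
\frac1{N^2}\sum_im_i^8+\frac2T\Big(\frac1N\sum_im_i^4\Big)^2=o_P(1).\qquad\square
$$

The next lemma is the only place where regularization enters.

**Lemma 2.** *Under Assumptions 1–4, $D$ and $MF$ are $O_P(1)$, and:*

*(i) $P-P_F=O_P(T^{-1/2})$;*

*(ii) $\|PL\|\le O_P(T^{-1/2})(\|L\|+\|F'L\|)$ for every random $L$ with $T$ rows. In particular, $PF_\perp=O_P(1)$;*

*(iii) $MF-D$ and $F_\perp'(MF-D)$ are $O_P(T^{-1/2})$.*

**Proof of Lemma 2.** By Eq. (8) and Lemma 1(i), $\overline U_e$ and $F'\overline U_e$ are $O_P(1)$. Hence so are $D$ and $F'D$. The Eckart–Young theorem gives

$$
\|M\overline Z\widehat\Sigma^{-1/2}\|\le\|(I_T-P_F)\overline Z\widehat\Sigma^{-1/2}\|\le\|\overline U_e\widehat\Sigma^{-1/2}\|.
$$

Thus $M\overline Z=O_P(1)$, and $MF=O_P(1)$ by Eq. (5).

*Part (i).* Both projections have rank $R$, so

$$
\|P-P_F\|^2=2\operatorname{tr}(MP_F)=2\operatorname{tr}[(F'F)^{-1}(MF)'MF]=O_P(T^{-1}).
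$$

*Part (ii).* Write $PL=(P-P_F)L+F(F'F)^{-1}F'L$ and use Eq. (8).

*Part (iii).* Since $M$ is idempotent and commutes with $\overline Z\widehat\Sigma^{-1}\overline Z'$, we have $M\overline Z\widehat\Sigma^{-1}\overline Z'F=M\overline Z\widehat\Sigma^{-1}\overline Z'MF$. Substituting $\overline Z'F=G'F'F+\overline U_e'F$ on the left gives

$$
M\overline Z\widehat\Sigma^{-1}G'(F'F)=M\overline Z\widehat\Sigma^{-1}\big[(M\overline Z)'MF-\overline U_e'F\big]=O_P(1). \tag{10}
$$

Post-multiplying by $-(F'F)^{-1}(G\widehat\Sigma^{-1}G')^{-1}$ shows that $M\overline ZS=O_P(T^{-1})$. By part (ii), $PD=O_P(T^{-1/2})$. Both claims now follow from Eq. (5), which gives

$$
MF-D=-PD-M\overline ZS,\qquad F_\perp'(MF-D)=-(PF_\perp)'PD-F_\perp'M\overline ZS.\qquad\square
$$

**Lemma 3.** *Under Assumptions 1–5, $\widehat b_1\to_pb_1$.*

**Proof of Lemma 3.** Working row by row, take $K=1$. Put $Q_i=T^{-1}F'V_i\varepsilon_i'F$, so that $\widehat b_1=-\operatorname{tr}[\widehat\Gamma(0)^{-1}N^{-1}\sum_iQ_i]$. The $Q_i$ are conditionally independent. Truncating them at norm $\tau$ gives

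$$
\mathrm E\Big\|\frac1N\sum_i(Q_i-\mathrm E_{\mathcal C}Q_i)\Big\|\le\frac{\tau}{\sqrt N}+2\sup_{i,T}\mathrm E\big[\|Q_i\|\,1\{\|Q_i\|>\tau\}\big].
$$

With $\tau=N^{1/4}$ this tends to zero by Assumption 5(b). Next, with $\gamma_i(s)=\mathrm E_i[v_{i,t}\varepsilon_{i,t-s}]$, Assumption 1(c) gives

$$
\frac1N\sum_i\mathrm E_{\mathcal C}Q_i=\sum_{s=1}^{T-1}\Big(\frac1N\sum_i\gamma_i(s)\Big)\widehat\Gamma(s).
$$

Each term converges in probability to $\mathrm E[\gamma_1(s)]\Gamma(s)$. Since $\|\widehat\Gamma(s)\|\le\operatorname{tr}\widehat\Gamma(0)$, the terms with $s>J$ contribute at most $\operatorname{tr}\widehat\Gamma(0)$ times a variable with mean $\sum_{s>J}\mathrm E|\gamma_1(s)|$. This mean vanishes as $J\to\infty$ by Assumption 1(b). Hence $N^{-1}\sum_iQ_i\to_p\sum_{s\ge1}\mathrm E[\gamma_1(s)]\Gamma(s)$, and the claim follows. $\square$

### 3.3. Regularized Pooled CCE Estimator

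**Proof of Theorem 1.** By Lemmas 1(ii) and 2(i), every stacked error matrix $p$ satisfies

$$
\|Pp-P_Fp\|\le\|P-P_F\|\,\|p\|_{sp}=O_P(N^{1/4}),\qquad\|Pp\|=O_P(N^{1/2}). \tag{11}
$$

*The numerator.* We have $\sqrt{NT}(\widehat\beta_{rCCEP}-\beta_0)=\widehat W^{-1}\sqrt{N/T}\,n$, where $n=N^{-1}\sum_iX_i'M(F\lambda_i+\varepsilon_i)$. Each row of $n$ involves a single column of $X_i$, so take $K=1$ in this step. Let $V$ and $\varepsilon$ be the $[T\times N]$ matrices with columns $V_i$ and $\varepsilon_i$, and put

$$
A=\frac1N\sum_i(V_i\lambda_i'+\varepsilon_i\Lambda_i'),\qquad B=\frac1N\sum_i\varepsilon_i\Lambda_{i,\perp}'.
$$

The columns of $A$, $B$ and $\overline U$ are sums of at most two error averages, so Lemma 1 applies to them. Inserting the DGP of $X_i$ gives exactly

$$
\begin{aligned}
n={}&\frac1N\sum_i\big(V_{i,+}'\varepsilon_i+\Lambda_{i,\perp}'F_\perp'(MF)\lambda_i\big)\\
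&+\frac1N\sum_i\Lambda_i'(MF)'(MF)\lambda_i+\langle MF,A\rangle\\
&-\frac1N\langle PV,P\varepsilon\rangle-\langle PF_\perp,PB\rangle .
\end{aligned}\tag{12}
$$

By Lemma 2(iii), replacing $MF$ by $D=(F_\perp G_\perp+\overline U)S$ in the first two lines changes $n$ by $O_P(T^{-1/2})$. We make this replacement and read off the three lines.

The first line, multiplied by $\sqrt{N/T}$, is $b_0+\sqrt T\xi_r$ by definition.

The second line is $N^{-1}\sum_i\Lambda_i'S'\overline U_e'\overline U_eS\lambda_i+\operatorname{tr}(S'\overline U_e'A)$. By Lemma 1(i), the cross products $G_\perp'F_\perp'\overline U$ and $G_\perp'F_\perp'A$ are $O_P(N^{-1/2})$. Hence Lemma 1(iii) gives

$$
\begin{aligned}
\frac NT\overline U_e'\overline U_e&=NG_\perp'\widehat\Sigma_{F_\perp}G_\perp+\frac1N\sum_i\mathrm E_i[u_{i,t}u_{i,t}']+o_P(1),\\
\frac NT\overline U_e'A&=\frac1N\sum_i\big(\mathrm E_i[u_{i,t}v_{i,t}]\lambda_i'+\mathrm E_i[u_{i,t}\varepsilon_{i,t}]\Lambda_i'\big)+o_P(1).
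\end{aligned}
$$

So the second line equals $(T/N)b_{2,r}+o_P(1)$.

In the third line, Eq. (11) gives $-N^{-1}\langle PV,P\varepsilon\rangle=\widehat b_1+O_P(N^{-1/4})$. Lemmas 1(i) and 2(ii) give $\langle PF_\perp,PB\rangle=O_P(T^{-1/2})$. Altogether,

$$
\sqrt{\frac NT}\,n=b_0+\sqrt{\frac NT}\,\widehat b_1+\sqrt{\frac TN}\,b_{2,r}+\sqrt T\,\xi_r+o_P(1). \tag{13}
$$

Under Assumption 5, Lemma 3 replaces $\widehat b_1$ by $b_1$.

*The Hessian.* Return to general $K$. We have

$$
MX_i-V_{i,+}=MF\Lambda_i-PF_\perp\Lambda_{i,\perp}-PV_i. \tag{14}
$$

By Lemma 2 and Eq. (11), $\sum_i\|MX_i-V_{i,+}\|^2=O_P(N)$, while $\sum_i\|V_{i,+}\|^2=O_P(NT)$. The Cauchy–Schwarz inequality therefore gives

$$
\widehat W=\frac1{NT}\sum_iV_{i,+}'V_{i,+}+O_P(T^{-1/2}).
$$

In this sum, the cross term $(NT)^{-1}\sum_i\Lambda_{i,\perp}'F_\perp'V_i$ is $O_P(T^{-1})$ by Lemma 1(i). By Eq. (9), each entry of $(NT)^{-1}\sum_iV_i'V_i$ has conditional variance at most $N^{-2}\sum_im_i^4$. With Assumption 2(b), this yields

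$$
\widehat W=\frac1N\sum_i\big(\mathrm E_i[v_{i,t}v_{i,t}']+\Lambda_{i,\perp}'\Gamma_\perp\Lambda_{i,\perp}\big)+O_P(N^{-1/2}).
$$

The summands are iid with mean $\Sigma_{X,r}$ and finite variance, so $\widehat W=\Sigma_{X,r}+O_P(N^{-1/2})$. By Assumption 1(d), $\widehat W^{-1}=O_P(1)$, and Eq. (13) gives the theorem. $\square$

### 3.4. Unit-specific Estimator

**Proof of Theorem 2.** Let $p_i$ be a column of $(\varepsilon_i,V_i)$. By Eq. (9), $p_i$, $F'p_i$ and $F_\perp'p_i$ are $O_P(\sqrt T)$, and

$$
\overline U'p_i=\frac1NU_i'p_i+\frac1N\sum_{j\ne i}U_j'p_i=O_P(1),
$$

because the terms with $j\neq i$ are conditionally uncorrelated with mean zero. Hence $D'p_i=O_P(1)$, and Lemma 2 shows that $Pp_i$ and $(MF)'p_i$ are $O_P(1)$. Using also $F_\perp'\overline U=O_P(1)$, the $i$th summand of Eq. (12) becomes

$$
X_i'M(F\lambda_i+\varepsilon_i)=V_{i,+}'\varepsilon_i+\frac{T}{\sqrt N}\,\xi_{r,i}+O_P(1).
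$$

By Eq. (14), $MX_i=V_{i,+}+O_P(1)$, so $T^{-1}X_i'MX_i\to_p\Sigma_{X,r,i}$. Eq. (7) follows. $\square$
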